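# A Short Convergence Proof for Trust Region Algorithms for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the trust region algorithm of Yuan (1994), which treats a continuously differentiable system $F(x)=0$ by minimizing a convex penalty $h(F(x))$. Its main convergence theorem says that every accumulation point is stationary, provided that the model matrices are bounded and accepted steps achieve a fixed positive fraction of the predicted reduction. We derive this theorem from the decrease of a single potential function. The proof uses no earlier convergence theorem, and it does not need the original assumptions that the iterates and the radii are bounded. Short proofs are also given of two companion results. The first is weak global convergence, for bounded iterates and model matrices of at most linear growth. The second is quadratic convergence to a first order strict minimum, under Yuan's assumptions on smoothness, the matrices and the radius.

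**Key words:** nonlinear equations, trust region, global convergence, potential function.

## 1. Introduction

We consider the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J$. Let $h:\mathbb R^m\to\mathbb R$ be convex, with $h(0)=0$ and $h>0$ elsewhere. Any norm is an example. Yuan (1994) analyses a general trust region algorithm for

$$\min_{x\in\mathbb R^n}\ P(x)=h(F(x)). \tag{1.2}$$

We take the main theorem of that paper to be its Theorem 3.4. It states that all accumulation points are stationary if the acceptance threshold is positive and the iterates, radii and model matrices are bounded.

The usual proof has two stages. First one shows that a stationarity measure cannot stay away from zero, using a Cauchy decrease estimate, a lower bound on the radius and a count of successful iterations. Then one examines the excursions of the iterates in order to pass from one subsequence to all of them. Yuan (1994) quotes the first stage from Yuan (1985), which builds on Powell (1975, 1984). The same two stages appear for smooth problems in Conn, Gould and Toint (2000), in Nocedal and Wright (2006), and recently in Rieussec and Bastin (2026). Burke and Engle (2018) adapt the standard Cauchy step analysis to convex composite problems. Curtis, Lubberts and Robinson (2018) give a more concise analysis, but for a different radius update.

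Our proof has one stage. Near a non-stationary accumulation point $x^*$, a weighted sum

$$\text{distance to }x^*\ +\ \text{excess of the penalty over }P(x^*)\ +\ \text{radius} \tag{1.3}$$

drops by a fixed multiple of the radius at every iteration, whether the step is accepted or not. The radii are therefore summable. This is impossible, because small radii are not reduced near $x^*$.

The ingredients of (1.3) have precedents. The closest argument is that of Eisenstat and Walker (1994). For a norm of $F$ and linearized models, they work directly at a non-stationary limit point, showing first that the iterates converge to it and then deriving a contradiction from the step control. The capture theorem in Bertsekas (1999) is of the same kind. Adding a distance to the objective is the device of Ekeland (1974) and Caristi (1976). Adding a power of the radius is standard in stochastic trust region analysis; see Blanchet, Cartis, Menickelly and Scheinberg (2019) and Curtis and Scheinberg (2020). Our contribution is to combine the three terms, so that one inequality both captures the iterates and controls the radii.

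Section 2 states the algorithm. Section 3 proves the global results and Section 4 the local one. Theorems 3.3, 3.4 and 4.2 carry the numbers of their counterparts in Yuan (1994). **The whole proof of the main theorem consists of Lemma 3.2 and the proof of Theorem 3.4.** Beyond calculus, we use only that a finite convex function on $\mathbb R^m$ is Lipschitz on bounded sets (Rockafellar (1970), Theorem 10.4).

## 2. Trust Region Algorithms

Fix any norm $\|\cdot\|$ on $\mathbb R^n$, and write $F_k=F(x_k)$, $J_k=J(x_k)$ and $P_k=P(x_k)$. Given a symmetric matrix $B_k$ and a radius $\Delta_k>0$, the trial step $s_k$ solves

$$\min_{\|d\|\le\Delta_k}\ \phi_k(d)=h(F_k+J_kd)+\tfrac12 d^TB_kd. \tag{2.1}$$

The predicted reduction, the actual reduction and their ratio are

$$Pred_k=P_k-\phi_k(s_k),\qquad Ared_k=P_k-P(x_k+s_k),\qquad r_k=\frac{Ared_k}{Pred_k}. \tag{2.2}$$

**Algorithm 2.1**

*Step 1.* Choose $x_1$, $\Delta_1>0$, $B_1$, and constants $0<c_3<c_4<1<c_1$ and $0\le c_0\le c_2<1$ with $c_2>0$. Set $k=1$.

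*Step 2.* Compute $s_k$ from (2.1). Stop if $P_k=0$ or $Pred_k=0$.

*Step 3.* If $r_k\ge c_0$, accept the step and set $x_{k+1}=x_k+s_k$. Otherwise reject it and set $x_{k+1}=x_k$. Choose

$$\Delta_{k+1}\in\begin{cases}[\,c_3\|s_k\|,\ c_4\Delta_k\,]&\text{if } r_k<c_2,\\ [\,\Delta_k,\ c_1\Delta_k\,]&\text{if } r_k\ge c_2.\end{cases} \tag{2.3}$$

*Step 4.* Choose $B_{k+1}$, increase $k$ by one and return to Step 2.

This is Yuan's algorithm with stopping tolerance zero. We have made explicit the stop at $Pred_k=0$, where $r_k$ is undefined. As shown below, a finite run ends at a stationary point, so the theorems concern infinite runs. In such a run $Pred_k>0$ and $s_k\ne0$, the radii stay positive, and $P_k$ is nonincreasing.

## 3. Global Convergence

**Definition 3.1** *A point $x$ is stationary if $h(F(x)+J(x)v)\ge P(x)$ for all $v\in\mathbb R^n$.*

By convexity it is enough to test vectors with $\|v\|\le1$. Put

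$$\beta_k=\max_{\|d\|\le1}\tfrac12|d^TB_kd|,$$

which is at most a fixed multiple of $\|B_k\|_2$. We need two elementary estimates.

**Lemma 3.2** *(i) If $0\le t\le1$ and $\|tv\|\le\Delta_k$, then*

$$Pred_k\ \ge\ t\,[P_k-h(F_k+J_kv)]-\beta_k\|tv\|^2. \tag{3.1}$$

*(ii) If $\{x_k\}$ is bounded, there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that*

$$|\phi_k(d)-P(x_k+d)|\ \le\ \big(\omega(\|d\|)+\beta_k\|d\|\big)\|d\| \tag{3.2}$$

*for all $k$ and all $\|d\|\le1$. If $F$ is twice continuously differentiable, we can take $\omega(t)=O(t)$.*

**Proof** For (i), use $\phi_k(s_k)\le\phi_k(tv)$ and $h(F_k+tJ_kv)\le(1-t)P_k+t\,h(F_k+J_kv)$. For (ii), write

$$F(x_k+d)-F_k-J_kd=\int_0^1[J(x_k+\tau d)-J_k]\,d\ \mathrm d\tau .$$

Since $h$ is Lipschitz on bounded sets, we can take for $\omega$ a multiple of the modulus of continuity of $J$ on a closed ball containing all the points $x_k+d$. □

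If $Pred_k=0$, dividing (3.1) by $t$ and letting $t\to0$ shows that $x_k$ is stationary. If $P_k=0$, the same holds because $h\ge0$. Note also that $Ared_k-Pred_k=\phi_k(s_k)-P(x_k+s_k)$, which is the quantity bounded in (3.2).

The first theorem is the weak convergence result of Powell (1984) and Yuan (1985), which allows $c_0=0$. It is not used afterwards. We assume bounded iterates. This hypothesis is not printed in Theorem 3.3 of Yuan (1994), but some such hypothesis is needed, since for $F(x)=e^x$ and $h=|\cdot|$ there are no stationary points.

**Theorem 3.3** *If $\{x_k\}$ is bounded and $\|B_k\|_2\le c_5k$ for a constant $c_5$, then some accumulation point of $\{x_k\}$ is stationary.*

**Proof** Suppose not. The continuous function $\eta(x)=P(x)-\min_{\|v\|\le1}h(F(x)+J(x)v)$ is then positive at all accumulation points. Hence there are $\delta>0$ and $k_0$ with $\eta(x_k)\ge2\delta$ for $k\ge k_0$, and we consider only such $k$.

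Take $\beta$ with $\beta_k\le\beta k$, and $\rho\in(0,1]$ with $\omega(\rho)+\beta\rho\le(1-c_2)\delta$. Applying (3.1) with the vector $v$ that attains $\eta(x_k)$ and with $t=\min(\Delta_k,\rho/k)$ gives

$$Pred_k\ge\delta\min(\Delta_k,\rho/k). \tag{3.3}$$

If $\|s_k\|\le\rho/k$, then (3.2) and (3.3) give

$$|Ared_k-Pred_k|\le(1-c_2)\delta\|s_k\|\le(1-c_2)Pred_k,$$

so $r_k\ge c_2$. Thus $\Delta_{k+1}\ge\min(\Delta_k,c_3\rho/k)$ in all cases. With $a=\min(k_0\Delta_{k_0},c_3\rho)$, induction gives $\Delta_k\ge a/k$, and then $Pred_k\ge\delta a/k$.

Let $A=\log(c_1/c_4)/(c_2\delta a)$. In both cases of (2.3),

$$\log(\Delta_{k+1}/\Delta_k)\le\log c_4+Ak(P_k-P_{k+1}).$$

Define $U_k=AP_k+k^{-1}\log(k\Delta_k/a)$. Both of its terms are nonnegative, so

$$U_{k+1}\le AP_{k+1}+\frac1k\log\frac{(k+1)\Delta_{k+1}}{a}\le U_k+\frac1{k^2}+\frac{\log c_4}{k}.$$

As $\log c_4<0$, summation gives $U_k\to-\infty$, a contradiction. □

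We now prove the main theorem. No bound on $\{x_k\}$ or $\{\Delta_k\}$ is assumed.

**Theorem 3.4** *If $c_0>0$ and $\{B_k\}$ is bounded, then every accumulation point of $\{x_k\}$ is stationary.*

**Proof** Let $x^*$ be a non-stationary accumulation point. Since $P_k$ is nonincreasing, $P_k\ge P(x^*)$ for all $k$. Choose $v$ with $\|v\|\le1$ and $h(F(x^*)+J(x^*)v)<P(x^*)$. By continuity there are $\delta>0$ and $\rho\in(0,1]$ such that

$$P(x)-h(F(x)+J(x)v)\ge2\delta\qquad\text{if }\|x-x^*\|<\rho.$$

Decrease $\rho$ so that $\beta_k\rho\le\delta$ for all $k$. Then (3.1) with $t=\min(\Delta_k,\rho)$ gives

$$Pred_k\ge\delta\min(\Delta_k,\rho)\qquad\text{if }\|x_k-x^*\|<\rho. \tag{3.4}$$

Define

$$V_k=\|x_k-x^*\|+\frac{2}{c_0\delta}\,[P_k-P(x^*)]+\nu\Delta_k. \tag{3.5}$$

The first two terms are nonnegative and tend to zero along a subsequence. So we can choose first $k_0$, and then $\nu\in(0,1/c_1]$, such that $V_{k_0}<\rho$. We claim that

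$$V_k<\rho\quad\Longrightarrow\quad V_{k+1}\le V_k-\nu(1-c_4)\Delta_k. \tag{3.6}$$

If the step is rejected, then $x_{k+1}=x_k$ and $\Delta_{k+1}\le c_4\Delta_k$, which gives (3.6). If it is accepted, (3.4) yields

$$2\min(\Delta_k,\rho)\le\frac2{c_0\delta}(P_k-P_{k+1})\le V_k<\rho,$$

so the minimum is $\Delta_k$. Bounding the changes in the three terms of (3.5) in order, we get

$$V_{k+1}-V_k\le\Delta_k-2\Delta_k+\nu(c_1-1)\Delta_k\le-\nu\Delta_k,$$

and (3.6) holds again.

By induction, (3.6) applies to every $k\ge k_0$. Since $V_k\ge0$, it follows that

$$\sum_k\Delta_k<\infty. \tag{3.7}$$

Hence $x_k$ converges, necessarily to $x^*$, and $\Delta_k\to0$. Now (3.2) gives $Ared_k-Pred_k=o(\Delta_k)$, while (3.4) gives $Pred_k\ge\delta\Delta_k$ for large $k$. Thus $r_k\to1$. By (2.3), $\Delta_{k+1}\ge\Delta_k>0$ for all large $k$, which contradicts (3.7). □

## 4. Local Convergence

In this section any $c_0\ge0$ is allowed, and we make the following assumption.

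**Assumption 4.1** *$F$ is twice continuously differentiable, $\{B_k\}$ is bounded, and $x_k\to x^*$. The limit is a first order strict minimum: for some $\delta>0$ and all small $d$,*

$$P(x^*+d)\ge P(x^*)+\delta\|d\|. \tag{4.1}$$

The proof below uses the same comparison with the step $x^*-x_k$ as Yuan (1994). It establishes $s_k\to0$ first, which removes the need to examine the iterations preceding a small radius.

**Theorem 4.2** *Let Assumption 4.1 hold, and suppose that $\Delta_{k+1}\le\Delta_k$ whenever $\|s_k\|<\Delta_k$. Then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

**Proof** We first show that $s_k\to0$. This is clear if only finitely many steps are rejected, so suppose that infinitely many are. The radius grows only after an accepted step with $\|s_k\|=\Delta_k$. Hence, for any $\varepsilon>0$ and all large $k$,

$$\Delta_{k+1}\le\max(\Delta_k,\ c_1\|x_{k+1}-x_k\|)\le\max(\Delta_k,\varepsilon).$$

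Each rejection multiplies the radius by at most $c_4$, so the radius eventually falls below $\varepsilon$ and never exceeds it again. Thus $\Delta_k\to0$, and again $s_k\to0$.

From now on $k$ is large. Put $e_k=\|x_k-x^*\|$ and $t_k=\min(\Delta_k,e_k)$. By (3.2) there is a constant $C$ with $|\phi_k(d)-P(x_k+d)|\le C\|d\|^2$ for $\|d\|\le1$. For $v=x^*-x_k$, this and (4.1) give

$$P_k-h(F_k+J_kv)\ge\delta e_k-O(e_k^2).$$

Taking $t=t_k/e_k$ in (3.1), we obtain

$$Pred_k\ge\tfrac12\delta\,t_k, \tag{4.2}$$

which is also trivially true if $e_k=0$.

If $e_k\le\Delta_k$, then $\phi_k(s_k)\le\phi_k(x^*-x_k)$, and therefore

$$\delta\|x_k+s_k-x^*\|\le P(x_k+s_k)-P(x^*)\le C(\|s_k\|^2+e_k^2). \tag{4.3}$$

In that case $\|s_k\|\le e_k+(C/\delta)(\|s_k\|^2+e_k^2)$. Since $s_k$ and $e_k$ tend to zero, this implies $\|s_k\|\le2e_k$. If instead $e_k>\Delta_k$, then $\|s_k\|\le\Delta_k=t_k$. So $\|s_k\|\le2t_k$ in both cases, and (4.2) gives

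$$|r_k-1|\le\frac{C\|s_k\|^2}{Pred_k}\le\frac{4C}{\delta}\|s_k\|\to0.$$

Eventually, then, all steps are accepted and the radii are nondecreasing. Hence $e_k\le\Delta_k$ for large $k$, and (4.3) gives $e_{k+1}\le(5C/\delta)e_k^2$. □

## 5. Discussion

The proof of Theorem 3.4 dispenses with several parts of the usual argument. One fixed direction $v$ replaces the stationarity measure, its continuity and the optimized Cauchy estimate. Inequality (3.6) replaces the weak convergence theorem, the uniform lower bound on the radius, the distinction between finitely and infinitely many successful steps, and the analysis of excursions. Because the weight $\nu$ is chosen after the index $k_0$, no bound on the radii is required.

The proof also shows which features of the algorithm matter. The constant $c_3$ serves only to keep the radii positive. The optimality of $s_k$ enters only through (3.4). Theorem 3.4 therefore remains true for feasible steps that achieve a fixed positive fraction of the optimal reduction in (2.1). The condition $c_0>0$ is what allows the decrease of the penalty to pay for the distance travelled in (3.5).
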